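# Learning the Wrong Network: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Huttegger and Skyrms showed that two kinds of reinforcement learning can converge to an inefficient network in the Bala-Goyal game. We derive both results from one application of the inequality of arithmetic and geometric means. The proof uses no infinite series and no asymptotic estimates, and it gives explicit lower bounds on the probability of failure.

## 1 Introduction

Agents who repeat what has paid in the past may settle on a habit before they find a better one. Huttegger and Skyrms [3] establish this for a game of information transfer due to Bala and Goyal [2]. The efficient network in that game is a circle, yet three reinforcement learners converge to a star with positive probability. This main result has two parts: Theorem 2 of [3] covers Arthur's model, and Theorem 3 covers learning with discounting. We prove both, for the same ranges of parameters.

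The earlier proofs known to us share a plan. They follow a run on which the same actions are always repeated and estimate how fast the probability of a deviation decays. They then show that these probabilities are summable, and appeal to the convergence criterion for infinite products. For Arthur's model, [3] adapts an argument of Posch [6], which obtains summability from an expansion of successive ratios and Raabe's test. For discounting, [3] uses a two-stage argument of the kind given by Skyrms and Pemantle [8, Theorem 4]: the process is first brought close to the trap, and deviations are then bounded by a geometric series. Lamberton, Pagès and Tarrès [5, Proposition 4] also pass from a series to a product in their work on the two-armed bandit.

We keep the idea of following a single run, which belongs to these authors. The remaining steps can be replaced by one inequality between consecutive rounds, and the same inequality serves for both models. Section 2 describes the game. Section 3 proves the inequality and applies it to Arthur's model, and section 4 applies it to discounting. Section 5 discusses the reach of the argument.

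## 2 The Bala-Goyal Game

There are three players, each holding one item of information. A strategy specifies which of the other players to visit, so there are four strategies. A player earns 1 for every other player she reaches along a directed path of visits. She pays $c$ for every visit she makes, where $0<c<1$. In particular, payoffs are never negative.

In a circle everybody earns $2-c$. The *star* is the profile in which player 1 visits players 2 and 3, and each of them visits only player 1. Its payoffs are

$$\alpha_1=2(1-c),\qquad \alpha_2=\alpha_3=2-c.$$

Thus the star is worse than a circle for player 1 and better for nobody. The proofs use only that $0<\alpha_1\le\alpha_2=\alpha_3$.

## 3 Reinforcement Learning

In round $n=1,2,\ldots$ player $j$ has a propensity $q^j_{in}>0$ for each strategy $i$. Given the past, the players choose independently, and $j$ chooses $i$ with probability $q^j_{in}/Q^j_n$, where $Q^j_n=\sum_i q^j_{in}$. Let $P^j_n$ be her payoff in that round. Put $\sigma^j_{in}=P^j_n$ if she chose $i$, and $\sigma^j_{in}=0$ otherwise.

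The basic model of Roth and Erev [7] adds $\sigma^j_{in}$ to $q^j_{in}$. Arthur's model [1] also rescales the propensities so that $Q^j_n=Cn$ in every round, where $C>0$ is a constant:

$$q^j_{i,n+1}=(q^j_{in}+\sigma^j_{in})\,\frac{C(n+1)}{Cn+P^j_n}.$$

Let $S$ be the event that the star is played in every round. Write $p_{j,n}$ for the probability that $j$ plays her part of the star in round $n$, given that the star was played in all earlier rounds. That history determines the propensities, so the $p_{j,n}$ are fixed numbers. Multiplying conditional probabilities over the first $N$ rounds and letting $N\to\infty$ gives

$$\mathbb P(S)=\prod_{j=1}^3\ \prod_{n=1}^\infty p_{j,n}.\tag{1}$$

The following theorem bounds the inner product. Think of an urn of total weight $R_n$ in which one color has share $p_n$. Weight $\alpha$ of that color is added. Then at least $\kappa$ units of weight are removed, without changing the shares. (The telescoping in the proof is a multiplicative counterpart of the device behind Kummer's test for series [4].)

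**Theorem 1** *Let $\alpha,\kappa,R_1,R_2,\ldots$ be positive and let $0<p_1\le 1$. Suppose that for all $n\ge1$*

$$p_{n+1}=\frac{R_np_n+\alpha}{R_n+\alpha}\qquad\text{and}\qquad R_{n+1}+\kappa\le R_n+\alpha.\tag{2}$$

*Then $\prod_{n\ge1}p_n\ge p_1^{\,1+R_1/\kappa}>0$, and $p_n\to1$.*

*Proof.* The number $p_{n+1}$ is the arithmetic mean of $p_n$ and $1$ with weights $R_n$ and $\alpha$. Hence it lies in $(0,1]$, and it is at least the corresponding geometric mean $p_n^{R_n/(R_n+\alpha)}$. Together with the second condition in (2), this gives

$$p_n^{R_n}\ \le\ p_{n+1}^{R_n+\alpha}\ \le\ p_{n+1}^{\kappa}\,p_{n+1}^{R_{n+1}}.$$

Applying this for $n=1,\ldots,N-1$ in turn, we get

$$p_1^{R_1}\ \le\ (p_2\cdots p_N)^\kappa\,p_N^{R_N}\ \le\ (p_2\cdots p_N)^\kappa,$$

which proves the bound. The partial products therefore decrease to a positive limit, so their successive ratios $p_n$ tend to 1. ■

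Here is Theorem 2 of [3], with a bound added. Convergence to the star means that each player's probability of playing her part of it tends to 1.

**Theorem 2** *Let the three players learn by Arthur's rule with $0<C<2(1-c)$. With probability at least*

$$\prod_{j=1}^3 p_{j,1}^{\ \alpha_j/(\alpha_j-C)}>0$$

*they play the star in every round and their choice probabilities converge to it.*

*Proof.* On $S$, player $j$ adds $\alpha_j$ to her star strategy in round $n$, when her total propensity is $Cn$. Rescaling leaves the shares unchanged. So $p_n=p_{j,n}$ satisfies (2) with $\alpha=\alpha_j$, $R_n=Cn$ and $\kappa=\alpha_j-C>0$. Apply Theorem 1 to each player and use (1). ■

For example, if $c=C=\frac12$ and the initial propensities are uniform, the bound is $4^{-5}$.

The normalization $Q^j_n=Cn$ is the one used in [3]. Nothing is lost if the updating formula is instead started from an arbitrary total. Drop the index $j$ and put $\theta=\min(1,Q_1/C)$. On $S$, induction gives $Q_n\ge\theta Cn$, and so

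$$Q_n+\alpha-Q_{n+1}=(\alpha-C)\,\frac{Q_n+\alpha}{Cn+\alpha}\ge\theta(\alpha-C).$$

Theorem 1, with $R_n=Q_n$ and $\kappa=\theta(\alpha-C)$, again gives convergence to the star with positive probability.

## 4 Discounted Reinforcement Learning

In the discounted model, weight is removed by forgetting. For a fixed $\phi\in(0,1)$ the rule is

$$q^j_{i,n+1}=(1-\phi)\,q^j_{in}+\sigma^j_{in}.$$

Choices are made as before, and (1) still holds. The next result contains Theorem 3 of [3]. Since Theorem 1 allows any positive starting share, there is no need to move the process close to the star first.

**Theorem 3** *Let the three players learn by the discounted rule, with any $\phi\in(0,1)$ and any positive initial propensities. With probability at least*

$$\prod_{j=1}^3 p_{j,1}^{\ 1+(1-\phi)Q^j_1/(\phi\alpha_j)}>0$$

*they play the star in every round and their choice probabilities converge to it.*

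*Proof.* On $S$, player $j$ adds $\alpha=\alpha_j$ to her star strategy in round $n$, after her total propensity has been discounted to $R_n=(1-\phi)Q^j_n$. Moreover,

$$R_{n+1}=(1-\phi)(R_n+\alpha)\le R_n+\alpha-\phi\alpha.$$

So $p_n=p_{j,n}$ satisfies (2) with $\kappa=\phi\alpha_j$. Apply Theorem 1 to each player and use (1). ■

## 5 Other Games and Learning Rules: An Outlook

The proofs apply unchanged to any pure profile of a finite game with non-negative payoffs, for any number of players. Under Arthur's rule the profile is a trap if it pays every player more than $C$. Under discounting it is a trap if it pays every player a positive amount. We did not need the fact, used in [3], that the payoff of the star's center is independent of what the others do.

Theorem 1 also covers linear learning with a constant step $\gamma\in(0,1)$, where $p_{n+1}=(1-\gamma)p_n+\gamma$ along the run. Taking $R_n=1-\gamma$ and $\alpha=\kappa=\gamma$ gives the bound $p_1^{1/\gamma}$. This bound is known. It is the case of certain rewards in [5, Corollary 1(a)], where it is obtained by expanding logarithms in power series, and it is the closest precedent we know for the form of our bounds.

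The requirement $\kappa>0$ marks the limit of the method. Suppose that $C\ge 2(1-c)$ in Arthur's model. Then the first equation in (2) gives $1-p_{1,n+1}\ge\frac{n}{n+1}(1-p_{1,n})$. Hence $1-p_{1,n}\ge(1-p_{1,1})/n$, and $\mathbb P(S)=0$. In the basic Roth-Erev model no weight is ever removed, $1-p_{1,n}$ is of order $1/n$, and again $\mathbb P(S)=0$. Whether these processes can approach an inefficient network while still deviating from it occasionally is a separate question, which the present argument does not address.
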